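# Scaled Sign Compression Iterated: Tight Rates for Error Feedback and Greedy Binarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaled sign compressor keeps the signs of a vector in $\mathbb R^d$ and one common magnitude. In error feedback and in greedy binarization, it is applied again and again to its own error. The available guarantees lose a factor $d$, and it was not known whether the iteration really suffers this loss. We show that the answer depends on the magnitude. With the usual least-squares magnitude, the loss is real. Greedy binarization of a Gaussian vector with $1\ll k\ll d$ bits per coordinate has distortion $(1+o(1))/(2k\ln k)$, and error-feedback sign descent is $d$ times slower than gradient descent for every constant step size. The norm-preserving magnitude is not contractive, and earlier analyses assumed that its error stays bounded. We prove that it loses only a factor $\sqrt d$. This is optimal, for the average squared gradient, among all methods with sign-valued updates.

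## Introduction

A sign compressor replaces a vector in $\mathbb R^d$ by $d$ bits and one number. Usually, the part it discards is kept in a buffer and compressed later. Starting from $e_0=0$, round $t$ has three steps:

1. Add an input to the buffer: $p_t=e_t+h_t$.
2. Choose a scale $m_t$ and emit $C(p_t)=m_t\operatorname{sign}(p_t)$.
3. Keep the remainder: $e_{t+1}=p_t-C(p_t)$.

When $h_0$ is a weight vector and all later inputs vanish, this is *greedy binarization* [6, 9]. When $h_t=\gamma g_t$ is a stochastic gradient step and the model is updated by $x_{t+1}=x_t-C(p_t)$, it is *error feedback* (EF) [13, 8]. Two choices of scale are in use:

$$S(p)=\frac{\|p\|_1}{d}\operatorname{sign}(p),\qquad N(p)=\frac{\|p\|}{\sqrt d}\operatorname{sign}(p).$$

The *least-squares* compressor $S$ is the one in greedy binarization and in EF-SignSGD [8]. It satisfies

$$\|p-S(p)\|^2=(1-\phi(p))\|p\|^2,\qquad \phi(p):=\frac{\|p\|_1^2}{d\|p\|^2}\in[1/d,1],$$

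where $\phi$ is called the density. The bound $\phi\ge1/d$ gives relative distortion $(1-1/d)^k$ after $k$ greedy rounds [6]. For an $L$-smooth objective with initial gap $\Delta$ and gradient variance $\sigma^2$, it gives [14]

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2=O\Big(\frac{d\,L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\Big).\tag{1}$$

Weights and gradients tend to be dense, so one may hope that these bounds are far too pessimistic. As Karimireddy et al. [8] point out, the density that matters is that of $p_t$. They measure it in experiments, and its behavior was left without a theory.

The *norm-preserving* compressor $N$ is the one in DoubleSqueeze and 1-bit Adam [15, 16]. It falls outside the theory of contractive compressors: for a standard basis vector, $\|p-N(p)\|^2=2-2/\sqrt d$. The analyses in [15, 16] take a bounded buffer as an assumption.

In this paper we determine the true cost of iterating each compressor.

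### Our Contribution

| | Problem | Previously | Here |
|---|---|---|---|
| **I** | Greedy binarization, Gaussian input, $1\ll k\ll d$ | $\le(1-1/d)^k$ | $\sim 1/(2k\ln k)$ |
| **II** | EF with $S$ | $O(d/T)$ | $\Omega(d/T)$ |
| **III** | EF with $N$ | bounded buffer assumed | $O(\sqrt d/T)$ |
| **III** | Best method with sign-valued updates | $O(d/T)$ | $\Theta(\sqrt d/T)$ |

*Table 1. The last three rows give the average squared gradient for $L=\Delta=1$, $\sigma=0$ and $T\ge d$.*

We study the magnitudes of the coordinates. On these, one round subtracts $m_t$ and takes an absolute value. Under $S$, the number subtracted is the mean. Most magnitudes then shrink together, the mean shrinks with them, and a few large coordinates are left almost untouched. Section I describes this process for general inputs. Section II uses it to show that the factor $d$ in (1) cannot be improved.

Section III contains our main positive result, in two theorems:

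- Theorem 5 shows that, under feedback, $N$ obeys the same error bound as a contraction by $1-\Theta(1/\sqrt d)$. This replaces $d$ by $\sqrt d$ in (1), and also in the distributed method EF21.
- Theorem 7 shows that no method with sign-valued updates can improve on $\sqrt d$.

**The proofs are deferred to the appendices.** We have not optimized the constants.

> **Notation.** The norm $\|\cdot\|$ is Euclidean. We set $\operatorname{sign}(0)=1$, so that every coordinate costs one bit. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $y_+=\max(y,0)$ and $\kappa=\sqrt d+1$. The relation $a\sim b$ means $a/b\to1$.

### Related Work

Error feedback for one-bit gradients goes back to [13]. It is analyzed for contractive compressors in [8, 14, 12]. The lower bounds of [7] and the tight analyses of [3] range over all compressors with a given contraction factor, so they do not determine the behavior of $S$. Sign descent without feedback [4, 2] is naturally analyzed under $\ell_\infty$-smoothness, which again costs a factor $d$ for Euclidean smooth objectives.

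Xu et al. [18] observe that greedy binarization loses to refitted variants in experiments. The recursion on magnitudes is the scalar case of the expected scattering transform of Mallat and Waldspurger [10], who prove that its energy tends to zero.

Nachum et al. [11] compute how a vector with two distinct entries evolves under mean subtraction and ReLU, and find that the most unbalanced split decays most slowly. Section II uses this two-cluster computation with the absolute value in place of ReLU. The first part of Corollary 2 is an analogue of their theorem that one point escapes from the rest.

Better contraction is available if one changes the format, by ternary random rounding [1], random rotations [17], or redundant dictionaries [5]. The resulting updates are not sign vectors in a fixed basis, and our lower bounds do not apply to them.

## I. Greedy Binarization Acts as Clipping

Let $r_0=x$ and $r_{k+1}=r_k-S(r_k)$. The magnitude $X_k$ of a uniformly chosen coordinate of $r_k$ satisfies

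$$X_0=X,\qquad m_k=\mathbb EX_k,\qquad X_{k+1}=|X_k-m_k|.$$

We allow $X$ to be any nonnegative random variable with finite second moment. The distortion is $D_k=\mathbb EX_k^2$, which for a vector equals $\|r_k\|^2/d$.

The largest magnitude that $k$ rounds can represent is $c_k=m_0+\dots+m_{k-1}$. The tail beyond a level $c$ is described by

$$q(c)=\mathbb P(X>c),\quad A(c)=\mathbb E(X-c)_+,\quad Q(c)=\mathbb E(X-c)_+^2,\quad \tau(c)=\int_0^c\frac{du}{2A(u)}.$$

**Theorem 1.** *Assume that $\mathbb EX^2=1$ and $\operatorname{ess\,sup}X>25$. Then $c_k$ increases to $\operatorname{ess\,sup}X$ without reaching it. Let $k_0$ be the first index with $c_{k_0}>25$. For every $k\ge k_0$:*

1. *$X_k=X-c_k$ on $\{X\ge c_k\}$, and $X_k\le40A(c_k)$ elsewhere.*
2. *$Q(c_k)\le D_k\le(1+1600\,q(c_k))\,Q(c_k)$.*
3. *$0\le\tau(c_k)-\tau(c_{k_0})-(k-k_0)\le180+8000\sum_{j=k_0}^{k-1}q(c_j)$.*

*In particular, every unbounded $X$ satisfies $D_k\sim Q(c_k)$ and $\tau(c_k)\sim k$.*

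*Interpretation.* By items 1 and 2, almost all of the distortion comes from clipping the input at level $c_k$. By item 3, this level follows the differential equation $\dot c=2A(c)$, so it slows down as the tail thins out. For example, Laplace weights of unit scale have $A(c)=e^{-c}$ and $Q(c)=2e^{-c}$, which gives $D_k\sim1/k$.

**Corollary 2.**

1. *Suppose that $x\in\mathbb R^d$ has a unique coordinate of largest magnitude, and $\|x\|_\infty>25\|x\|/\sqrt d$. For all large $k$, that coordinate of $r_k$ exceeds every other in magnitude by a factor of at least $d/40$. All limit points of $-\frac1k\ln\|r_k\|^2$ lie in $[4/d,\ 4/d+32000/d^2]$.*
2. *Let $x\sim\mathcal N(0,I_d)$, and let $k\to\infty$ with $k/d\to0$. Then $2k\ln k\cdot\|r_k\|^2/d\to1$ in probability.*

Thus a long Gaussian vector needs about $1/(2\varepsilon\ln(1/\varepsilon))$ greedy bits per coordinate to reach distortion $\varepsilon$. The rate–distortion limit is $\frac12\log_2(1/\varepsilon)$.

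## II. The Least-Squares Scale Costs a Factor $d$

We now let the buffer receive an input in every round. Dense inputs do not keep it dense.

**Example.** Let $d\ge2$ and $h_t=(2,1,\dots,1)$ for all $t$, so that $\phi(h_t)\ge8/9$. Suppose that $p$ has magnitude $a$ in its first coordinate and $b$ in the others. Then $p-S(p)$ has magnitudes $(1-1/d)|a-b|$ and $|a-b|/d$. Hence $\|e_t\|_1=2|e_{t,1}|$, and $m_t\le(2|e_{t,1}|+d+1)/d$. By induction, $e_{t,1}\ge0$ and

$$e_{t+1,1}\ge(1-2/d)\,e_{t,1}+1-1/d.$$

For $t\ge d$ this gives $e_{t,1}\ge(d-1)/3$. Therefore $\|p_t\|_1\le5p_{t,1}$, and $\phi(p_t)\le25/d$.

A large buffer does not by itself imply slow optimization. The next theorem supplies the lower bound, and it holds even for the best iterate.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $d,T\ge1$ and $L,\Delta,\gamma>0$, there is an $L$-smooth $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$ on which EF with compressor $S$, step size $\gamma$, exact gradients and $x_0=0$ satisfies*

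$$\min_{t<T}\|\nabla f(x_t)\|^2\ge c\,L\Delta\,\min\{1,d/T\}.$$

In the hard instance, three coordinates of the buffer are large and positive. The compressor sees only their sum. A large gradient can therefore rotate among them without affecting the update, while the objective decreases slowly.

## III. The Norm-Preserving Scale Costs a Factor $\sqrt d$

### Stability under Feedback

The map $p\mapsto p-N(p)$ can increase the norm, so we need another measure of progress. We use $d$ times the variance of the magnitudes:

$$V(p):=\|p\|^2-\frac{\|p\|_1^2}{d}=\min_{a\in\mathbb R,\ s\in\{\pm1\}^d}\|p-as\|^2.\tag{2}$$

**Lemma 4.** *Let $p\ne0$ and $e=p-N(p)$. Then*

$$\|e\|^2\le2V(p)\qquad\text{and}\qquad V(e)\le V(p)-\frac{V(p)^2}{\kappa\|p\|^2}.$$

The second inequality is strong when $V(p)$ is comparable to $\|p\|^2$. When it is not, the first inequality shows that the norm drops sharply. Together they give the following bound.

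**Theorem 5.** *Let $h_0,h_1,\dots$ be square-integrable random inputs. Let $(\mathcal F_t)$ be a filtration such that $h_0,\dots,h_{t-1}$ are $\mathcal F_t$-measurable, and put*

$$\mu_t=\mathbb E\big\|\mathbb E[h_t|\mathcal F_t]\big\|^2,\qquad \nu_t=\mathbb E\big\|h_t-\mathbb E[h_t|\mathcal F_t]\big\|^2.$$

*With the compressor $N$, for every $t\ge0$,*

$$\mathbb E\|e_{t+1}\|^2\le\sum_{j=0}^t\Big(1-\frac1{10\kappa}\Big)^{t-j}(36\kappa\,\mu_j+5\nu_j).$$

In particular, if $\mathbb E\|h_t\|^2\le H^2$ for all $t$, then $\mathbb E\|e_t\|^2\le360\kappa^2H^2$ for all $t$. The outputs then have bounded second moments too, so the theorem applies again to a server that compresses their average. This proves the bounded-error assumption of DoubleSqueeze [15] for stochastic gradients with bounded second moments.

**Corollary 6.** *Let $f$ be $L$-smooth with $f(x_0)-\inf f\le\Delta$.*

1. *Suppose that $g_t$ is conditionally unbiased with variance at most $\sigma^2$. Then EF with compressor $N$ and $\gamma=\min\{1/(30\kappa L),\sqrt{\Delta/(L\sigma^2T)}\}$ satisfies*
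$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{120\kappa L\Delta}{T}+10\sigma\sqrt{\frac{L\Delta}T}.$$
2. *Let $f=\frac1n\sum_if_i$, where the $f_i$ are arbitrary $L$-smooth functions. Run EF21 [12] with compressor $N$ and $y^i_0=\nabla f_i(x_0)$:*
$$x_{t+1}=x_t-\frac\gamma n\sum_iy_t^i,\qquad y_{t+1}^i=y_t^i+N\big(\nabla f_i(x_{t+1})-y_t^i\big).$$
*For $\gamma=1/(30\kappa L)$, we have $\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le60\kappa L\Delta/T$.*

The first bound matches that of uncompressed SGD after $O(dL\Delta/\sigma^2)$ steps, whereas (1) needs order $d^2L\Delta/\sigma^2$ steps.

**Remark.** Summed over time, Theorem 5 amplifies the mean of the input by $O(d)$ and its noise by only $O(\sqrt d)$. The scale $\|p\|_\infty/2$ is easier to analyze, since it halves the $\ell_\infty$ norm, but it amplifies noise by order $d$. Indeed, independent random inputs $\pm(1,0,\dots,0)$ give $\mathbb Em_t^2\ge1/4$, and the other coordinates give $\|e_t\|^2+\|e_{t+1}\|^2\ge(d-1)m_t^2/2$.

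### Optimality among Sign Methods

Call $(x_t)$ a *sign trajectory* if every increment $x_{t+1}-x_t$ is a real multiple of a vector in $\{\pm1\}^d$. This covers sign descent, its momentum variants, and EF with any rule for the scale.

**Theorem 7.** *For all $d\ge2$, $T\ge1$ and $L,\Delta>0$, there are a convex $L$-smooth $f$ and a point $x_0$ with $f(x_0)-\min f=\Delta$ such that every sign trajectory from $x_0$ satisfies*

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\ge L\Delta\min\Big\{1,\frac{\sqrt{d-1}}{4T}\Big\}.$$

The bound holds for each trajectory, so it covers randomized methods and methods that know $f$. It concerns the average over the iterates, as do (1) and Corollary 6.

## Discussion

The least-squares scale minimizes the error of a single round. Over many rounds, it leaves a few coordinates with large errors and too small a scale to correct them. The norm-preserving scale accepts a larger error in each round and corrects those coordinates about $\sqrt d$ times faster. The two compressors send the same number of bits.

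Several questions remain. Theorem 3 concerns constant step sizes and nonconvex objectives, and we do not know the exact rate of $S$ under strong convexity. Theorem 1 does not cover the variant of greedy binarization that refits all scales after each round. Finally, 1-bit Adam feeds its compressed momentum back into the input, and we have not analyzed that loop.

## Appendix A. Proof of Theorem 1

Write $A_k=A(c_k)$ and $q_k=q(c_k)$. We use $Q'=-2A$, and the inequality $0\le A(c)-A(c')\le q(c)(c'-c)$ for $c'\ge c$.

**The tail and the bulk.** Define $B_0=0$ and $B_{k+1}=\max\{B_k-m_k,\ m_k\}$. By induction,

$$X_k=X-c_k\ \text{ on }\{X\ge c_k\},\qquad X_k\le B_k\ \text{ on }\{X<c_k\}.$$

Indeed, a point with $c_k\le X<c_{k+1}$ has $X_k\in[0,m_k)$, so $X_{k+1}\le m_k$. The other two cases are immediate. Consequently,

$$E_k:=D_k-Q(c_k)=\mathbb E[X_k^2;\,X<c_k]\in[0,B_k^2].$$

Since $D_{k+1}=D_k-m_k^2$, we have $m_k\le1$, $B_k\le1$ and $m_k\to0$. For $k\ge1$,

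$$m_k=2\,\mathbb E(X_{k-1}-m_{k-1})_+\ge2A_k.$$

Hence $A_k\to0$, and so $\lim c_k\ge\operatorname{ess\,sup}X>25$. For $k\ge1$, put $w_k=m_k-2A_k\ge0$. Then

$$E_k-E_{k+1}=m_k^2-2\int_{c_k}^{c_{k+1}}A(u)\,du\ge m_kw_k.\tag{3}$$

**The excesses $w_j$ are summable.** Fix $k\ge2$. Call a step $j\ge k$ *large* if $m_j\ge B_j/2$, and *small* otherwise.

At a large step, $\sqrt{E_{j+1}}\le\sqrt{E_j}\le2m_j$, so (3) gives $w_j\le4(\sqrt{E_j}-\sqrt{E_{j+1}})$. This also holds when $m_j=0$, since then $w_j=0$. Moreover, $B_{j+1}=m_j$ and $B_j\ge m_{j-1}\ge2A_{j-1}\ge2A_j$, so $B_{j+1}-B_j\le w_j$.

At a small step, $B_{j+1}-B_j=-m_j$. Summing these relations, and using that $E_j$ is nonincreasing and $B_j\ge0$, we get

$$\sum_{j\ge k\text{ large}}w_j\le4B_k,\qquad\sum_{j\ge k\text{ small}}m_j\le5B_k,\qquad\sup_{j\ge k}B_j\le5B_k.\tag{4}$$

**The tail controls the bulk.** Call a step *quiet* if it is large and $m_j<4A_j$. A large step that is not quiet has $m_j\le2w_j$. By (4),

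$$\sum_{j\ge k\text{ not quiet}}m_j\le13B_k.\tag{5}$$

Apply (5) at the first $k$ with $c_k\ge11$. There $k\ge2$ and $c_k<12$. Since $\lim c_k>25$, there is a quiet step $j$ with $11\le c_j\le25$.

Now let $j$ be any quiet step with $c_j\ge11$, and let $j'\le\infty$ be the next one. We have $B_{j+1}=m_j<4A_j$, and $q_j\le1/121$ by Markov's inequality. For every finite $k$ with $j<k\le j'$, (5) gives $c_k-c_j\le14m_j\le56A_j$. Therefore

$$A_k\ge(1-56/121)A_j\ge A_j/2>0.$$

As $A_k\to0$, the index $j'$ is finite. For the same $k$, (4) gives $B_k\le5B_{j+1}\le20A_j\le40A_k$. Induction over the quiet steps yields

$$A_k>0,\qquad B_k\le40A_k,\qquad m_k\le B_{k+1}\le40A_{k+1}\qquad(k\ge k_0).\tag{6}$$

This proves item 1 and shows that $c_k<\operatorname{ess\,sup}X$. Item 2 follows from $E_k\le1600A_k^2$ and the Cauchy–Schwarz inequality $A_k^2\le q_kQ(c_k)$.

**The number of rounds.** For $j\ge1$,

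$$1\le\frac{m_j}{2A_j}\le\tau(c_{j+1})-\tau(c_j)\le\frac{m_j}{2A_{j+1}}.\tag{7}$$

This gives the lower bound in item 3. For $j\ge k_0$, (6) gives $1-A_{j+1}/A_j\le q_jm_j/A_j\le40q_j$. Hence

$$\frac{m_j}{2A_{j+1}}=\frac{m_j}{2A_j}+\frac{m_j}{2A_{j+1}}\Big(1-\frac{A_{j+1}}{A_j}\Big)\le1+\frac{w_j}{2A_j}+800q_j.$$

By (4) and (6), the tail sums $\Omega_j=\sum_{i\ge j}w_i$ satisfy $\Omega_j\le9B_j\le360A_j$. Summation by parts gives

$$\sum_{j=k_0}^{k-1}\frac{w_j}{2A_j}\le\frac{\Omega_{k_0}}{2A_{k_0}}+\sum_{j=k_0+1}^{k-1}\frac{\Omega_j}{2A_j}\Big(1-\frac{A_j}{A_{j-1}}\Big)\le180+7200\sum_{j=k_0}^{k-1}q_j.$$

This proves item 3. If $X$ is unbounded, then $q_k\to0$, and the last assertion follows. ∎

## Appendix B. Proof of Corollary 2

The recursion is homogeneous. Theorem 1 therefore applies to a vector $x$ with the level $25$ replaced by $25\|x\|/\sqrt d$.

**Item 1.** Let $M=\|x\|_\infty$. For $c<M$ close to $M$,

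$$q(c)=\frac1d,\qquad A(c)=\frac{M-c}d,\qquad\tau(c)=\frac d2\ln\frac1{M-c}+\text{const}.$$

By item 1 of the theorem, for large $k$ one coordinate of $r_k$ has magnitude $M-c_k$, and the others have magnitude at most $40(M-c_k)/d$. By item 3,

$$k-O(1)\le\frac d2\ln\frac1{M-c_k}\le k\Big(1+\frac{8000}d\Big)+O(1),$$

with constants depending on $x$. The claim follows.

**Item 2.** Let $q,A,Q,\tau$ refer to the magnitude $X$ of a standard Gaussian, and let hats denote their empirical versions. As $c\to\infty$, the Gaussian tail gives $\mathbb E(X-c)_+^j\sim j!\,q(c)/c^j$ and $-q'(c)\sim c\,q(c)$. Hence

$$Q(c)\sim\frac{2q(c)}{c^2},\qquad\tau(c)\sim\frac1{2q(c)},\qquad c^2\sim2\ln\frac1{q(c)}.\tag{8}$$

All limits of random quantities below are in probability. Choose $c^*$ with $q(c^*)=(kd)^{-1/2}$, so that $d\,q(c^*)\to\infty$.

The process $\hat q(c)/q(c)$ is a martingale in $c$, with mean one and variance at most $1/(d\,q(c))$. By Doob's inequality it tends to one uniformly on $[0,c^*]$. The ratios $\hat A(c^*)/A(c^*)$ and $\hat Q(c^*)/Q(c^*)$ have mean one and variance $O(1/(d\,q(c^*)))$, so they also tend to one. We have

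$$\hat A(c)=\hat A(c^*)+\int_c^{c^*}\hat q,\qquad\hat Q(c)=\hat Q(c^*)+2\int_c^{c^*}\hat A.$$

It follows that $\hat A/A$, $\hat Q/Q$ and $\hat\tau/\tau$ tend to one uniformly on $(0,c^*]$.

Since $\|x\|^2/d\to1$ and $\|x\|_\infty\to\infty$, Theorem 1 applies with probability tending to one. By (7), $\hat\tau(c_j)\ge j-1$. For each fixed $b$, only $O_{\mathbb P}(1)$ indices therefore have $c_j\le b$. Thus $k_0$ and $\hat\tau(c_{k_0})$ are $O_{\mathbb P}(1)$, and

$$\sum_{j<k}\hat q(c_j)\le O_{\mathbb P}(1)+k\,\hat q(b).$$

Since $b$ is arbitrary, this sum is $o_{\mathbb P}(k)$. Item 3 of the theorem now gives $\hat\tau(c_k)/k\to1$.

On the other hand, $\hat\tau(c^*)/k\to\infty$. So $c_k\le c^*$ with probability tending to one, and $\tau(c_k)/k\to1$. By (8), $q(c_k)\sim1/(2k)$ and $c_k^2\sim2\ln k$. Item 2 of the theorem gives

$$D_k\sim\hat Q(c_k)\sim Q(c_k)\sim\frac1{2k\ln k}.\qquad∎$$

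## Appendix C. Proof of Theorem 3

We show that there is an absolute constant $K$ with the following property. For every step size, there is a $K$-smooth $F$ such that

$$F(0)-\inf F\le K(1+T/d),\qquad\|\nabla F(x_t)\|\ge1/8\quad(t<T)\tag{9}$$

along the run on $F$.

This suffices. Take the function $F$ for step size $\gamma L/K$, and put

$$f(x)=\frac{L\lambda^2}{K}F(x/\lambda),\qquad\text{where } L\lambda^2(1+T/d)=\Delta.$$

Then $f$ is $L$-smooth and has gap at most $\Delta$. By homogeneity of $S$, the run on $f$ with step size $\gamma$ is $\lambda$ times the run on $F$. Along it, $\|\nabla f\|^2\ge L\Delta/(64K^2(1+T/d))$.

From here on, $\gamma$ denotes the step size used on $F$.

**Very large or very small steps.** Let $F$ depend only on $y=-\langle\mathbf 1,x\rangle/\sqrt d$. Then $S$ reproduces every gradient step exactly, and the method is gradient descent.

- If $\gamma\ge1$, take $F=-\sin(\omega y)/\omega$ with $\omega=2\pi\lceil\gamma\rceil/\gamma\in[2\pi,4\pi]$.
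- If $\gamma\le48/d$, take $F=-\int_0^y\min\{1,(\gamma T+1-s)_+\}\,ds$.

In both cases $y_t=\gamma t$ and $\|\nabla F(x_t)\|=1$ for $t<T$, and (9) holds.

**Intermediate steps: the gradients.** Let $48/d<\gamma<1$, and put

$$\theta=3/d,\qquad n=\lceil(\theta\gamma)^{-1/2}\rceil,\qquad\eta=2\theta n.$$

Then $\theta<1/16$, $n\ge4$, $1\le\theta\gamma n^2\le4$, and $\eta\le4\sqrt{\theta/\gamma}\le1$.

Let $G_t$ equal $1$ for $t\le n$, decrease linearly to $\eta$ on $[n,2n]$, and equal $\eta$ afterwards. Let

$$W_t=\tfrac18(\cos\alpha_t,\sin\alpha_t),\qquad\alpha_t=2\pi(t-n)_+/n.$$

Both sequences are constant up to time $n$, and change by at most $1/n$ per step afterwards. Full rotations sum to zero, so

$$\Big\|\sum_{s\le t}W_s\Big\|\le\tfrac18\min\{t+1,2n\}\le\tfrac14\min\{t+1,n\}.\tag{10}$$

Let $u=(1,1,1,0,\dots,0)$. Let $v_1,v_2$ be orthonormal vectors that are supported on the first three coordinates and orthogonal to $u$. We first feed the algorithm the vectors

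$$g_t=G_tu+W_{t,1}v_1+W_{t,2}v_2,$$

which have norm at least $1/8$. We then construct a function that has these gradients.

**The trajectory.** Define $a_{-1}=0$ and $a_t=(1-2\theta)a_{t-1}+\gamma G_t$. Then

$$\tfrac12\gamma\min\{t+1,n\}\le a_t\le3\gamma n.\tag{11}$$

For $t<n$, the lower bound follows from $a_t\ge\gamma\sum_{j\le t}(1-2\theta j)$ and $\theta n\le1/2$. It persists afterwards because $G_t\ge2\theta n$. The upper bound follows from $G_t\le\eta+\mathbf 1\{t<2n\}$.

We claim that the part of $p_t$ on the first three coordinates is

$$(a_t+\theta a_{t-1})u+\gamma\sum_{s\le t}(W_{s,1}v_1+W_{s,2}v_2),$$

and that every other coordinate has magnitude $\theta a_{t-1}$. This holds at $t=0$. Suppose it holds at time $t$. By (10) and (11), the first three coordinates are positive. Hence

$$m_t=\theta(a_t+\theta a_{t-1})+(1-\theta)\theta a_{t-1}=\theta(a_t+a_{t-1}).$$

The other magnitudes become $|\theta a_{t-1}-m_t|=\theta a_t$. The coefficient of $u$ becomes $(1-\theta)a_t+\gamma G_{t+1}=a_{t+1}+\theta a_t$. This proves the claim.

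It follows that each of the first three coordinates of $x_t$ equals $-y_t$, where $y_t=\sum_{s<t}m_s$. By (11),

$$0<m_t\le24/n\quad\text{for all }t,\qquad m_t\ge1/n\quad\text{for }t\ge n.$$

**The objective.** Interpolate the values $G(y_t)=G_t$ and $W(y_t)=W_t$ linearly for $0\le t\le T$. Extend both functions by constants to the left. To the right, extend $W$ by a constant, and let $G$ decrease linearly to zero on $[y_T,y_T+1]$ and stay there. The functions $G$ and $W=(W^1,W^2)$ are $1$-Lipschitz, with $0\le G\le1$ and $\|W\|\le1/8$.

With $y=-\langle u,x\rangle/3$ and $z_j=\langle v_j,x\rangle$, define

$$F(x)=-3\int_0^yG(s)\,ds+\sum_{j=1}^2\int_y^{y+\sin z_j}W^j(s)\,ds.$$

Its gradient is

$$G(y)u-\frac u3\sum_j\big(W^j(y+\sin z_j)-W^j(y)\big)+\sum_jW^j(y+\sin z_j)\cos(z_j)\,v_j.$$

This is Lipschitz with an absolute constant. At $x_t$ we have $y=y_t$ and $z_1=z_2=0$, so $\nabla F(x_t)=g_t$. The trajectory above is therefore the run on $F$.

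Finally, $F(0)=0$ and $\inf F\ge-3\int_0^\infty G-1/4$. Since $G$ is nonincreasing,

$$\int_0^\infty G\le\frac12+\sum_{t<T}G_tm_t\le\frac12+\frac{24}n(2n+\eta T)\le49+\frac{144\,T}d.$$

This proves (9). ∎

## Appendix D. Proof of Theorem 5 and Corollary 6

**Proof of Lemma 4.** Let $X$ be the magnitude of a uniformly chosen coordinate of $p$. Put $s=\sqrt{\mathbb EX^2}$ and $m=\mathbb EX$, so that $V(p)=d(s^2-m^2)$. The corresponding magnitude of $e$ is $|X-s|$. Hence

$$\|e\|^2=2ds(s-m)\le2V(p).$$

Let $\beta_+=\mathbb E(X-s)_+$ and $\beta_-=\mathbb E(s-X)_+$. The variables $X-s$ and $|X-s|$ have the same second moment. Their means are $\beta_+-\beta_-$ and $\beta_++\beta_-$, so

$$V(p)-V(e)=4d\,\beta_+\beta_-.$$

Since $X\le\sqrt d\,s$ and $\mathbb E(X^2-s^2)=0$,

$$\kappa s\,\beta_+\ge\mathbb E(X^2-s^2)_+=\mathbb E(s^2-X^2)_+\ge s\,\beta_-.$$

Also $\beta_-\ge s-m\ge V(p)/(2ds)$. Therefore

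$$4d\,\beta_+\beta_-\ge\frac{4d\,\beta_-^2}{\kappa}\ge\frac{V(p)^2}{\kappa\,ds^2}=\frac{V(p)^2}{\kappa\|p\|^2}.\qquad∎$$

**Proof of Theorem 5.** Put $U_t=\mathbb EV(e_t)$ and $P_t=\mathbb EV(p_t)$, with $P_{-1}=0$. By Lemma 4, $U_t\le P_{t-1}$ and $\mathbb E\|e_t\|^2\le2P_{t-1}$. The noise in $h_t$ is orthogonal in expectation to every $\mathcal F_t$-measurable vector, so

$$\mathbb E\|p_t\|^2\le4P_{t-1}+2\mu_t+\nu_t.$$

The inequality $(V(p)-\|p\|^2/4)^2\ge0$ gives $V(p)^2/\|p\|^2\ge V(p)/2-\|p\|^2/16$. Lemma 4 then yields

$$U_{t+1}+\frac{P_t}{2\kappa}\le P_t+\frac{4P_{t-1}+2\mu_t+\nu_t}{16\kappa}.\tag{12}$$

By (2), $V(p_t)\le\|e_t-S(e_t)+h_t\|^2$, and $\|e_t-S(e_t)\|^2=V(e_t)$. Hence, for every $\rho>0$,

$$P_t\le(1+\rho)U_t+(1+1/\rho)\mu_t+\nu_t.\tag{13}$$

Define $\Phi_t=U_t+P_{t-1}/(2\kappa)$. Insert (13) with $\rho=1/(8\kappa)$ into the right side of (12), and use $\rho U_t\le\rho P_{t-1}$. This gives

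$$\Phi_{t+1}\le\Phi_t-\frac{P_{t-1}}{8\kappa}+I_t,\qquad I_t:=\Big(8\kappa+1+\frac1{8\kappa}\Big)\mu_t+\Big(1+\frac1{16\kappa}\Big)\nu_t.$$

As $\kappa\ge2$, we have $\Phi_t\le\frac54P_{t-1}$. With $\zeta=1-1/(10\kappa)\ge0.95$, we obtain $\Phi_{t+1}\le\zeta\Phi_t+I_t$, and $\Phi_0=0$. Using (13) once more, with $\rho=1$,

$$\mathbb E\|e_{t+1}\|^2\le2P_t\le4\Phi_t+4\mu_t+2\nu_t\le\sum_{j<t}\zeta^{t-j}\,\frac{4I_j}{\zeta}+4\mu_t+2\nu_t.$$

The theorem follows from $4I_j/\zeta\le36\kappa\mu_j+5\nu_j$. ∎

**Proof of Corollary 6.** We use the descent arguments of [8] and [12]. Summing Theorem 5 over time gives

$$\sum_{t\le T}\mathbb E\|e_t\|^2\le\sum_{t<T}\big(360\kappa^2\mu_t+50\kappa\nu_t\big).\tag{14}$$

For $\gamma\le1/(30\kappa L)$, we have

$$1-L\gamma-360\kappa^2L^2\gamma^2\ge\tfrac12,\qquad1+50\kappa L\gamma\le3.\tag{15}$$

*Item 1.* The sequence $\tilde x_t=x_t-e_t$ satisfies $\tilde x_{t+1}=\tilde x_t-\gamma g_t$. Put $\Gamma_t=\mathbb E\|\nabla f(x_t)\|^2$. Smoothness and the inequality $2\langle a,b\rangle\ge\|b\|^2-\|a-b\|^2$ give

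$$\mathbb Ef(\tilde x_{t+1})\le\mathbb Ef(\tilde x_t)-\frac\gamma2(1-L\gamma)\Gamma_t+\frac{\gamma L^2}2\mathbb E\|e_t\|^2+\frac{L\gamma^2\sigma^2}2.$$

Sum over $t<T$, and apply (14) with $\mu_t=\gamma^2\Gamma_t$ and $\nu_t\le\gamma^2\sigma^2$. By (15),

$$\frac1T\sum_{t<T}\Gamma_t\le\frac{4\Delta}{\gamma T}+6L\gamma\sigma^2.$$

The stated choice of $\gamma$ gives the claim.

*Item 2.* Let $y_t=\frac1n\sum_iy_t^i$. The error $e_t^i=\nabla f_i(x_t)-y_t^i$ follows the buffer recursion with input $\nabla f_i(x_{t+1})-\nabla f_i(x_t)$. This input has norm at most $L\gamma\|y_t\|$. By (14) and convexity of the squared norm,

$$\sum_{t<T}\|\nabla f(x_t)-y_t\|^2\le360\kappa^2L^2\gamma^2\sum_{t<T}\|y_t\|^2.$$

Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2-\frac\gamma2(1-L\gamma)\|y_t\|^2+\frac\gamma2\|\nabla f(x_t)-y_t\|^2.$$

Summing and using (15), we get $\sum_{t<T}\|\nabla f(x_t)\|^2\le2\Delta/\gamma=60\kappa L\Delta$. ∎

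## Appendix E. Proof of Theorem 7

Choose $g>0$ with $g^2=L\Delta\min\{1,\sqrt{d-1}/(4T)\}$. Let $\ell$ be the Huber function with $\ell(0)=0$ and $\ell'(s)=\max\{-g,\min\{Ls,g\}\}$, and put

$$f(x)=\ell(x^{(1)})+\frac L2\sum_{i=2}^d(x^{(i)})^2,$$

where superscripts denote coordinates. Choose $x_0$ with $\ell(x_0^{(1)})=\Delta$ and all other coordinates zero.

Since $g^2\le L\Delta$, we have $|\ell'|=g$ wherever $\ell\ge\Delta/2$. If $\ell(x_t^{(1)})\ge\Delta/2$ for all $t<T$, then every squared gradient is at least $g^2$, and we are done.

Otherwise, let $m_t\ge0$ be the common magnitude of the coordinates of $x_{t+1}-x_t$. As $\ell$ is $g$-Lipschitz, $\sum_{t<T-1}m_t\ge\Delta/(2g)$. For every $i\ge2$ we have $|x_t^{(i)}|+|x_{t+1}^{(i)}|\ge m_t$, and therefore $\sum_{t<T}|x_t^{(i)}|\ge\Delta/(4g)$. By Cauchy–Schwarz,

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\ge\frac{(d-1)L^2\Delta^2}{16g^2T^2}\ge g^2.\qquad∎$$
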